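\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spontaneous Stochasticity in the Mean Field Limit of Two-layer Neural Networks with Batch Normalization}
\author{Claude}
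\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinite-width limit of gradient flow for two-layer networks with batch normalization (BN) is shown to be random in general. For the tanh activation, Gaussian initialization, Gaussian inputs in any dimension $d\ge3$ and an explicit cubic target, the mean-field equation has several solutions on every time interval $[0,T]$, and the variance of the trained network does not vanish as the width grows. Every limit of the finite networks breaks the symmetry of the problem immediately and with probability one, at a rate determined up to constants. The same holds for an open class of reflection-symmetric problems, including finite datasets. The cause is the unbounded speed of neurons of small norm. A sharp condition on the initial norms that restores uniqueness and the law of large numbers is also given.
\end{abstract}

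\section{Introduction}
Batch normalization~\cite{ioffe} makes the output of a neuron independent of the length of its weight vector $\bb$. As a consequence, the direction of $\bb$ is trained at a rate proportional to $\|\bb\|^{-2}$~\cite{arora}. Ma and Ying~\cite{maying} derived the mean-field equation of two-layer BN networks. They took all norms equal to one, proved that wide networks converge to solutions along subsequences, and left uniqueness open. They also suggested that a spread of norms is useful, since it supplies many learning rates at once. Under Gaussian or uniform initialization these rates are unbounded. It is then a basic question whether the mean-field equation still predicts what a wide network does.

We show that it need not. Take Gaussian inputs, $\sigma=\tanh$, Gaussian initial weights, and a target $c_1x_1+c_2x_1x_d^2$ with suitable coefficients. This problem is invariant under $x_d\mapsto-x_d$, so a deterministic limit would be even in $x_d$. We prove that in every infinite-width limit the odd part of the network almost surely reaches a size of order $(t/\log(1/t))^\gamma$ by a small time $t$, for an explicit $\gamma$ slightly larger than $d/2$. At width $m$ the initial asymmetry is only of order $m^{-1/2}$.

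The mechanism is as follows. A fraction of about $t^{d/2}$ of the neurons is fast enough to cross the whole sphere of directions by time $t$. Some of them pass two saddles. The first presses them against the plane of symmetry, and the second sends them to one side or the other. An asymmetry $z$ of the network therefore changes the destination of a fraction $|z|^p$ of the fast neurons, with $p<1$. The feedback opposes $z$, but it arrives late and overshoots. To leading order,
\[
z'(t)=-c\,\frac{t^{d/2-1}}{\log^{d/2}(1/t)}\,\sgn(z(t/2))\,|z(t/2)|^p .
\]
Solutions with arbitrarily small initial values reach a fixed size in a fixed time.

Our results are the following.
\begin{enumerate}
\item For Gaussian or uniform initialization and an open class of symmetric problems with smooth activation, the mean-field equation has several solutions and the law of large numbers fails. Symmetric solutions exist, but finite networks select them with probability zero (Theorem~\ref{thm:main}).
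\item For bounded initial outer weights, uniqueness and the law of large numbers hold for all data if the initial law $\rho_0$ satisfies $\int_0^1r\log\frac1{\rho_0(\|\bb\|<r)}\,dr=\infty$. This tail condition is sharp (Theorem~\ref{thm:sharp}).
\item For gradient descent on BN networks, the limits of infinite width and vanishing step size do not commute (Section~\ref{sec:step}).
\end{enumerate}

\section{Gradient flow near a saddle connection}

\subsection{Preliminaries}
Let $(\bx,y)\sim\bP$ with $\bx\in\bR^d$, and let $\cH=L^2(\bP)$. The following assumption is in force throughout.

\begin{assumption}\label{as:basic}
The input has moments of all orders, $\bE\bx=0$, $\Sigma=\bE\bx\bx^T\succ0$, and $y\in\cH$. The activation $\sigma$ is smooth, and each of its derivatives is bounded.
\end{assumption}

As in~\cite{maying}, we use population batch normalization. The network of width $m$ is
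\[
f^m=\frac1m\sum_{k=1}^ma_k\,\phi(\bb_k),\qquad \phi(\bb)(\bx)=\sigma\Big(\frac{\bb^T\bx}{\sqrt{\bb^T\Sigma\bb}}\Big).
\]
The map $\phi$ is smooth from the unit sphere $\bS\subset\bR^d$ to $\cH$. We run gradient flow on $\frac12\|f^m-y\|^2$, accelerated by the usual factor $m$. The norms $\|\bb_k\|$ are conserved. With $u=\bb/\|\bb\|$ and $\Lambda=\|\bb\|^{-2}$, each neuron solves
\begin{equation}\label{eq:char}
\dot a=\ip{y-f_t}{\phi(u)},\qquad \dot u=\Lambda a\,\nabla\ip{y-f_t}{\phi(u)}
\end{equation}
with $f=f^m$, where $\nabla$ is the gradient on $\bS$. For $\Lambda=1$, the map $u\mapsto u/\sqrt{u^T\Sigma u}$ turns \eqref{eq:char} into the Riemannian flow of~\cite{maying}.

Let $S$ be the reflection of the last coordinate. We write $w(u)=u_d$, $E=\{u\in\bS:w(u)=0\}$, and $\partial\phi=e_d\cdot\nabla\phi\in\cH$. If $\bP$ is invariant under $(\bx,y)\mapsto(S\bx,y)$, then $S$ acts isometrically on $\cH$ by composition, and $S\phi(u)=\phi(Su)$. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such constants.

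\subsection{The initial landscape}
While the output is small, the neurons are driven by the potential $V(u)=\ip y{\phi(u)}$.

\begin{assumption}\label{as:data}
Assume $d\ge3$, and:
\begin{enumerate}
\item $\sigma$ is odd, $\sigma'>0$, and $\bP$ is invariant under $S$. In particular, $V$ is odd and $S$-invariant.
\item The critical points of $V$ on $\bS$ are $\pm Q,\pm X_+,\pm X_-$, and all are nondegenerate. The points $X_+$ and $X_-=SX_+$ are maxima, and $w(X_+)>0$.
\item $Q\in E$ and $V(Q)>0$. The Hessian at $Q$ has eigenvalue $\beta>0$ along $e_d$, and is negative definite along $E$ with trace $-\nu$ there. Moreover $p:=\nu/\beta<1/(12d)$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:example}
Let $d\ge3$, $\sigma=\tanh$ and $\bx\sim N(0,I_d)$. Assumption~\ref{as:data} holds for
\[
y=\frac{x_1}{\bE\sigma'(x_1)}+6d^2\,\frac{x_1(x_d^2-1)}{\bE\sigma'''(x_1)} .
\]
It also holds for every $S$-invariant distribution whose potential is $C^2$-close to this one. These include finite datasets.
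\end{proposition}

\begin{proof}
We have $\bE\sigma'''(x_1)=\operatorname{Cov}(\sigma'(x_1),x_1^2)<0$. Gaussian integration by parts gives $V=u_1(1+\kappa w^2)$ with $\kappa=6d^2$. Writing $u=(u_1,\tilde u,w)$, the flow of $\nabla V$ is
\[
u_1'=1+\kappa w^2-u_1^2(1+3\kappa w^2),\quad \tilde u'=-u_1(1+3\kappa w^2)\tilde u,\quad w'=u_1(2\kappa-1-3\kappa w^2)w .
\]
At an equilibrium $u_1\ne0$, so $\tilde u=0$ and $w^2\in\{0,(2\kappa-1)/(3\kappa)\}$. At $Q=e_1$ we read off $\beta=2\kappa-1$ and $\nu=d-2$, so $p<1/(12d)$. At the two other equilibria with $u_1>0$, the eigenvalues are $-2\kappa u_1$ and $-6\kappa w^2u_1$.

The conditions are $C^2$-open among odd $S$-invariant potentials. For a finite dataset, take a large i.i.d.\ sample and close it under $S$ and under $(\bx,y)\mapsto(-\bx,-y)$. Its potential converges to $V$ in $C^2$ by the uniform law of large numbers.
\end{proof}

For the rest of this section, Assumption~\ref{as:data} holds. Let $\Phi_\tau$ be the flow of $\nabla V$. By symmetry $e_d\cdot\nabla V=Hw$, where $H$ is smooth and $S$-invariant and $H(Q)=\beta$. The hypersurface $\Gamma=\{V=0\}$ is smooth and meets $E$ transversally in a nonempty set $\Gamma_0$. Near $\Gamma_0$ we describe $v\in\Gamma$ by the coordinates $(\hat v,w(v))$, where $\hat v$ is the nearest point of $\Gamma_0$. Almost every $u\in\bS$ flows to $X_+$ or $X_-$. For such $u$ put
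\[
s=\inf\{\tau\ge0:V(\Phi_\tau u)\ge0\},\qquad v=\Phi_su,\qquad Z=|w(v)|,\qquad s_Z=\beta^{-1}\log(1/Z).
\]
Let $\nu'=\Delta V(-X_+)>0$. A \emph{$\delta$-orbit} is a path on $\bS$ with $|u'-\nabla V(u)|\le\delta$.

\begin{lemma}\label{lem:flow}
In (i) and (ii), let $V(v)\ge0$ and $Z=|w(v)|>0$.
\begin{enumerate}
\item[(i)] We have $|\Phi_\tau v-Q|\le Ce^{-c\min(\tau,s_Z-\tau)}$ on $[0,s_Z]$, and $|\Phi_\tau v-X_{\sgn w(v)}|\le Ce^{-c(\tau-s_Z)}$ afterwards. For all $\tau\ge0$, $|w(\Phi_\tau v)|\asymp\min(1,Ze^{\beta\tau})$.
\item[(ii)] Every $\delta$-orbit satisfies $|u(\tau)-\Phi_\tau v|\le C(|u(0)-v|+\delta)\min(1/Z,e^{\beta\tau})$ for $\tau\ge0$.
\item[(iii)] On $\{V<0\}$ the surface measure is $J(v,s)\,dv\,ds$, where
\[
J(v,s)\asymp Z^{p-1}\exp\big(-(\beta-\nu)(s_Z-s)_+-\nu'(s-s_Z)_+\big).
\]
As $Z\to0$, $Z^{1-p}\int_0^\infty J\,ds=J_0(\hat v)+o(1)$ uniformly, with $J_0$ continuous and positive.
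\end{enumerate}
\end{lemma}

\begin{proof}
We use three elementary facts, here and later.
\begin{itemize}
\item[(A)] While it is small, the distance $\varrho$ from a $\delta$-orbit to an orbit $\bar u$ satisfies $\varrho'\le(\mu(\bar u)+C\varrho)\varrho+\delta$. Here $\mu$ is the largest eigenvalue of the Hessian of $V$.
\item[(B)] Let an orbit start in a given compact subset of the basin of a hyperbolic sink. A small initial error $\varrho(0)$ and a uniformly small forcing $\theta$ displace it by at most $Ce^{-c\tau}\varrho(0)+C\int_0^\tau e^{-c(\tau-r)}|\theta(r)|\,dr$.
\item[(C)] While $|w|\le1/2$, the nearest-point projection of a $\delta$-orbit to $E$ follows the flow on $E$ with forcing $O(\delta+w^2)$. This is a consequence of $S$-invariance.
\end{itemize}

(i) Every orbit converges to a critical point and preserves the sign of $w$. Since $H(Q)>0$, no orbit off $E$ converges to $Q$. Hence $\{V\ge0,\pm w\ge r_1\}$ lies in the basin of $X_\pm$ for each $r_1>0$, and $E\cap\{V\ge-c\}$ lies in the basin of $Q$ within $E$. Fix a small $r_1$. For $Z\ge r_1$ the claim follows by compactness. Otherwise let $\tau_e$ be the first time at which $|w|=r_1$. By (B) and (C), $H\ge\beta/2$ along the orbit from a bounded time until $\tau_e$. Thus $\tau_e<\infty$ and $|w|\le Ce^{-\beta(\tau_e-\tau)/2}$ on $[0,\tau_e]$. Using (B) again, $|\Phi_\tau v-Q|\le Ce^{-c\min(\tau,\tau_e-\tau)}$ there. So $\int_0^{\tau_e}|H-\beta|\le C$, which gives $|w|\asymp Ze^{\beta\tau}$ on $[0,\tau_e]$ and $\tau_e=s_Z+O(1)$. After $\tau_e$ the first case applies.

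(ii) Since $\mu(Q)=\beta$, part (i) gives $\int_0^{s_Z}|\mu-\beta|\le C$. As long as the claimed bound is below a small constant, it follows from (A) on $[0,s_Z]$ and from (B) afterwards. Above that constant it is trivial, after enlarging $C$.

(iii) Liouville's formula gives $J=|\nabla V(v)|\exp(-\int_0^s\Delta V(\Phi_{-r}v)\,dr)$. Since $\Phi_{-r}v=-\Phi_r(-v)$, part (i) describes the backward orbit. The two-sided bound follows from $\Delta V(-Q)=\nu-\beta$.

For the limit, note that $U=\Delta V-(1-p)H$ vanishes at $-Q$, and that
\[
Z^{1-p}J=|\nabla V(v)|\,|w(\Phi_{-s}v)|^{1-p}\exp\Big(-\int_0^sU(\Phi_{-r}v)\,dr\Big).
\]
Let $s_1=s_Z+O(1)$ be the first backward time at which $|w|=r_1$. As $v$ tends to a point of $\Gamma_0$, its backward orbit converges to the backward orbit of that point. By (i), $\Phi_{-s_1}v$ approaches one of the two mirror points with $|w|=r_1$ on the local stable curve of $-Q$. Also $|U(\Phi_{-r}v)|\le Ce^{-c\min(r,s_1-r)}$ for $r\le s_1$. So the display converges for each fixed $s-s_1$, to the same limit on both sides of $E$, and dominated convergence applies to its integral. This holds along every sequence converging to a point of $\Gamma_0$, which gives uniformity and continuity.
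\end{proof}

Put $\cA=\exp(\nu\min(s,s_Z)+\nu'(s-s_Z)_+)$. Since $\mu(-Q)\le\nu$ and $\mu(-X_\pm)\le\nu'$, we have $\exp\int_0^s\mu_+(\Phi_\tau u)\,d\tau\le C\cA$. By (iii),
\begin{equation}\label{eq:vol}
\vol\{Z\le r\}\le Cr^p,\qquad \vol\{Z\le r,\ |s-s_Z|>L\}\le Cr^pe^{-cL}+Cr,\qquad \int_\bS\cA^{1/2}<\infty .
\end{equation}
The last bound holds because $\cA^{1/2}J\le Ce^{-cs}\min(e^{\beta s},1/Z)$, whose integral over $\Gamma$ is at most $C(1+s)e^{-cs}$.

\subsection{Perturbed orbits}
The fast neurons see $V$ up to a symmetric error and a much smaller asymmetric one. The next lemma shows that only the latter can change their destination. Let $t$ be small, let $t^d\le\eta\le t$, and set
\begin{equation}\label{eq:param}
\ell=\log(1/t),\qquad L=\sqrt\ell,\qquad \delta=t^{2/5},\qquad s_*=\beta^{-1}\log(1/\eta)\asymp\ell .
\end{equation}
Call $u_0\in\bS$ \emph{regular} if $\cA\le\delta^{-1/4}$ and $Z\ge\eta^2$. In that case $s+s_Z\le C\ell$. Call $u_0$ \emph{sensitive} if
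\[
\eta e^{-\beta L/2}\le Z\le\eta\ell\qquad\text{and}\qquad|s-s_*|\le2L .
\]
Sensitive points are regular, since they have $\cA\le\eta^{-p}e^{CL}\le t^{-1/10}$.

\begin{lemma}\label{lem:pert}
Let $u(\tau)$ be a $\delta$-orbit from a regular point $u_0$. Suppose that $w(u)'=(H(u)+\theta)\,w(u)+\zeta$, with $|\theta(\tau)|\le\delta$ and $|\zeta(\tau)|\le C\eta$. Then
\begin{equation}\label{eq:pert}
|u(\tau)-\Phi_\tau u_0|\le C\delta^{1/4}+C\eta\min\big(1/Z,\,e^{\beta(\tau-s)_+}\big),\qquad\tau\ge0 .
\end{equation}
Suppose also that $u_0$ is sensitive, and that a number $\xi$ with $|\xi|\ge\eta e^{-\beta L/2}$ satisfies
\[
\xi=w(v)+\int_{-L}^L\zeta(s+\tau)\,e^{-\int_0^\tau H(\Phi_rv)dr}\,d\tau+O(\eta e^{-\beta L}).
\]
Then $u(\tau)$ is within $Ce^{-cL}$ of $\Phi_\tau u_0$ for $\tau\le2s-4L$, and within $Ce^{-cL}$ of $X_{\sgn\xi}$ for $\tau\ge2s+4L$.
\end{lemma}

\begin{proof}
Let $\bar u(\tau)=\Phi_\tau u_0$ and $G(\tau)=w(\bar u(\tau))/w(v)=\exp\int_s^\tau H(\bar u)$. By Lemma~\ref{lem:flow}(i), $G(\tau)\asymp\min(1/Z,e^{\beta|\tau-s|})$. On $[0,s]$, fact (A) gives $|u-\bar u|\le C\cA s\delta\le\delta^{1/2}$.

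Let $\tau_1\le C\ell$ be the first time $\tau\ge s$ with $\max(|w(u)|,|w(\bar u)|)\ge\delta^{1/4}$. If $\tau_1=s$, then $Z\ge\delta^{1/4}/2$, and \eqref{eq:pert} follows from Lemma~\ref{lem:flow}(ii). Suppose $\tau_1>s$. By (B) and (C), the projections of $u$ and $\bar u$ to $E$ stay $C\delta^{1/2}$-close on $[s,\tau_1]$. As $H$ is even in $w$, we get $|H(u)-H(\bar u)|\le C\delta^{1/2}$ on $[0,\tau_1]$. Moreover $\int_0^{\tau_1}1/G\le C(1+Z\ell)\le C$. Variation of constants gives
\begin{equation}\label{eq:voc}
\frac{w(u(\tau))}{G(\tau)}=w(v)+\int_0^\tau\frac\zeta G+O\big(\ell\delta^{1/2}(Z+\eta)\big),\qquad\tau\le\tau_1 .
\end{equation}
Hence $|u-\bar u|\le C\delta^{1/2}+C\eta G$ on $[s,\tau_1]$, and
\begin{equation}\label{eq:exit}
(Z+\eta)\,G(\tau_1)\ge c\delta^{1/4}.
\end{equation}
By Lemma~\ref{lem:flow}(i) and (ii), for $\tau\ge\tau_1$ the distance is at most $C(\delta^{1/2}+\eta G(\tau_1))\,G(\tau)/G(\tau_1)$. Together with \eqref{eq:exit} and $ZG\le1$, this proves \eqref{eq:pert}.

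Now let $u_0$ be sensitive. The claim for $\tau\le2s-4L$ follows from \eqref{eq:pert}. By \eqref{eq:exit}, $\tau_1>s+L$. The times outside $[s-L,s+L]$ contribute $O(\eta e^{-\beta L}+\eta Z\ell)$ to the integral in \eqref{eq:voc}. Therefore $w(u(\tau_1))=(1+o(1))\,\xi\,G(\tau_1)$. Its modulus is at least $c\eta e^{-\beta L/2}e^{\beta(\tau_1-s)}$, and by \eqref{eq:exit} it is at least $\delta^{1/3}$.

The point $u(\tau_1)$ is close to $Q$, so Lemma~\ref{lem:flow} applies to it. By (ii), the path $u$ stays within $C\delta^{2/3}$ of the exact orbit through $u(\tau_1)$. By (i), that orbit approaches $X_{\sgn\xi}$ exponentially from time $s+s_*+L/2+C\le2s+3L$ on.
\end{proof}

\section{The continuous formulation and the random large width limit}

\subsection{The continuous formulation}
Let $\rho_0$ be a probability measure on $\bR\times(\bR^d\setminus\{0\})$ with $\int|a|\,d\rho_0<\infty$. A \emph{mean-field solution} is a continuous path $f:[0,\infty)\to\cH$ such that
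\[
f_t=\int a_t\,\phi(u_t)\,d\rho_0 ,
\]
where $(a_t,u_t)$ solves \eqref{eq:char}. The law of $(a_t,\|\bb\|u_t)$ then solves the continuity equation of~\cite{maying}. A finite network is the unique solution for its empirical measure. From now on, $f^m$ has i.i.d.\ initial neurons with law $\rho_0$. Convergence of paths is locally uniform.

\begin{proposition}\label{prop:compact}
Let $\rho_0^n\to\rho_0$ weakly, with $\int|a|\,d\rho_0^n\to\int|a|\,d\rho_0$. Any sequence of solutions for $\rho_0^n$ has a subsequence converging to a solution for $\rho_0$. Consequently:
\begin{enumerate}
\item The solutions for $\rho_0$ form a nonempty compact set, and the distance from $f^m$ to this set tends to zero almost surely.
\item If $\bP$ and $\rho_0$ are $S$-invariant, there is a solution with $Sf_t=f_t$ for all $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $T$. Since $\phi$ is bounded, Gronwall's inequality gives $\|f^n_t\|\le C$ and $|a_t|\le|a|+C$ on $[0,T]$. Thus $f_t^n$ lies in a fixed multiple of the closed convex hull of $\pm\phi(\bS)$, which is compact. Also,
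\begin{equation}\label{eq:incr}
\|a_t\phi(u_t)-a_r\phi(u_r)\|\le C(1+|a|)\min\{1,(1+\Lambda)(1+|a|)|t-r|\}.
\end{equation}
The measures $\rho_0^n$ are tight and integrate $|a|$ uniformly, so the $f^n$ are equicontinuous and Arzel\`a--Ascoli applies. Along a convergent subsequence, the solutions of \eqref{eq:char} converge locally uniformly in $(a,\bb)$. Hence the limit is a solution.

For the consequences, take $\rho_0^n$ to be $\rho_0$ itself, the empirical measures, and the $S$-symmetrized empirical measures.
\end{proof}

\subsection{A sharp condition for uniqueness}

\begin{theorem}\label{thm:sharp}
(a) Suppose that $a$ is bounded under $\rho_0$ and that
\begin{equation}\label{eq:osgood}
\int_0^1r\log\frac1{\rho_0(\|\bb\|<r)}\,dr=\infty .
\end{equation}
Then the mean-field solution is unique, and $f^m$ converges to it almost surely.

(b) Let $\Pi:(0,1]\to(0,1)$ be nondecreasing with $\Pi(0+)=0$. Suppose that $r^2\log(1/\Pi(r))$ is nondecreasing near $0$, and that $\int_0^1r\log(1/\Pi(r))\,dr<\infty$. Under Assumption~\ref{as:data}, there is a law $\rho_0$ with $|a|\le1$ and $\rho_0(\|\bb\|<r)\le\Pi(r)$ for $r\le1$ that has more than one solution.
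\end{theorem}

For example, the tail bound $\exp(-r^{-2}\log^{-\theta}(1/r))$ guarantees uniqueness exactly when $\theta\le1$. Part (a) includes the unit norms of~\cite{maying}.

\begin{proof}
(a) Let $\varrho(t)$ be the distance between two solutions on $[0,T]$, and let $\bar\Lambda=\max(1,\Lambda)$. Gronwall's inequality for \eqref{eq:char} gives
\begin{equation}\label{eq:gron}
\varrho(t)\le C_0\int\min\Big\{1,\int_0^t\bar\Lambda e^{C_0\bar\Lambda(t-r)}\varrho(r)\,dr\Big\}\,d\rho_0,\qquad C_0\ge1 .
\end{equation}
Let $r_x=\sup\{r\le1:\rho_0(\|\bb\|<r)\le e^{-2x}\}$ and $\Omega(x)=4C_0r_x^{-2}$. The function $\Omega$ is nondecreasing. By Fubini's theorem, \eqref{eq:osgood} says that $\int^\infty dx/\Omega=\infty$. Define $x(t)$ by $\int_{x(t)}^ndx/\Omega=t$. Then $x(T)\to\infty$ as $n\to\infty$, and $x(r)\ge x(t)+\Omega(x(t))(t-r)$ for $r\le t$.

Suppose $t\le T$ is the first time with $\varrho(t)=e^{-x(t)}$, and write $x=x(t)$. In \eqref{eq:gron}, the neurons with $\bar\Lambda\le r_x^{-2}$ contribute at most $e^{-x}/3$, and the others at most $C_0e^{-2x}$. This is a contradiction for large $n$. Hence $\varrho\le e^{-x(T)}\to0$. Convergence of $f^m$ follows from Proposition~\ref{prop:compact}.

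(b) Fix a large $A$, and then a large $j_0$. For $j\ge j_0$ define $\Lambda_j$ by $\Pi(\Lambda_j^{-1/2})=e^{-A^j}$; the two monotonicity conditions make $\Pi$ continuous near $0$. The hypotheses give $\Lambda_{j+1}\ge A\Lambda_j$ and $\sum_jA^j/\Lambda_j<\infty$. Put mass $\pi_j=\frac12e^{-A^j}$ at $(a,\bb)=(1,\Lambda_j^{-1/2}Q)$. Put the remaining mass at $(0,Q)$, and give this atom the index $j_0-1$. This law $\rho_0$ satisfies the tail bound. It has a symmetric solution, along which every atom stays on $E$.

Define $\rho_0^n$ by changing the direction of atom $n$ to $X_+$ and merging the atoms $j>n$ into $(0,Q)$. We show that atom $j_0$ then moves a fixed distance from $E$ by a time $T_0$ that does not depend on $n$. Proposition~\ref{prop:compact} then yields a second solution.

For small $T_0$ and large $j_0$, the output is as small as we wish on $[0,T_0]$, and $a_j\in[\frac12,2]$ for $j\ge j_0$. Splitting the output into its even and odd parts, we find for $w_i=w(u_i)$ that
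\[
\dot w_i=\Lambda_ia_i\Big(h_iw_i-\sum_j\pi_ja_j\,k(u_i,u_j)\,w_j\Big),\qquad k(u,u')=\frac{\ip{\partial\phi(u)}{\phi(u')-\phi(Su')}}{2w(u')},
\]
where $h_i-H(u_i)$ is uniformly small. The function $k$ extends continuously to $\bS\times\bS$, and
\begin{equation}\label{eq:positive}
k>0\quad\text{on }E\times\bS .
\end{equation}
Indeed, since $\sigma'>0$, the functions $\partial\phi(u)$ for $u\in E$ and $(\phi(u')-\phi(Su'))/w(u')$ both have the sign of $x_d$.

Fix a small $r_1$. By (B) and (C), an atom $i\ge j_0$ started at $Q$ has $h_i\ge3\beta/4$ and $k(u_i,\cdot)\ge c$ until $|w_i|=r_1$. From then on we call it \emph{fallen}. By Lemma~\ref{lem:flow}, $w_i$ then keeps its sign and $|w_i|\ge c$. Atom $n$ counts as fallen at time $0$.

We find times $t_j$ at which atom $j$ is fallen, while the atoms $i<j$ are not and satisfy $|w_i(t_j)|\le\theta\pi_j$. Here $\theta$ is a small constant independent of $A$. Take $t_n=0$. Given $t_j$ with $j>j_0$, assume by symmetry that $w_j<0$. Put $x=w_{j-1}$ and $W=\max_{i\le j-2}|w_i|$. As long as $-\theta\pi_j\le x\le r_1$ and $W\le2\theta(\pi_j+|x|)$, we have
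\[
\dot x\ge c\Lambda_{j-1}(\pi_j+|x|),\qquad \dot W\le C\Lambda_{j-2}(W+\pi_j+\pi_{j-1}|x|).
\]
In particular $\dot W\le(C/A)\dot x$. So for large $A$ these conditions persist, with $W<r_1$, until $x=r_1$. This happens at a time $t_{j-1}\le t_j+CA^j/\Lambda_{j-1}$, and $|x(t)|\le2e^{-c\Lambda_{j-1}(t_{j-1}-t)}$ on $[t_j,t_{j-1}]$. Gronwall's inequality now gives
\[
W(t_{j-1})\le C\pi_j^{1-C/A}+C\pi_{j-1}/A\le\theta\pi_{j-1},
\]
which closes the induction. Finally, $t_{j_0}\le CA\sum_{j\ge j_0}A^j/\Lambda_j\le T_0$ for large $j_0$.
\end{proof}

\subsection{The limit under standard initialization}

\begin{assumption}\label{as:init}
Under $\rho_0$, the weights $a$ and $\bb$ are independent. The weight $a$ has moments of all orders and is not identically zero. The vector $\bb$ has a bounded density, which is continuous and positive at $0$ and invariant under $\bb\mapsto-\bb$ and $\bb\mapsto S\bb$.
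\end{assumption}

Centered Gaussian and centered uniform initializations of any variance satisfy this assumption. They have $\rho_0(\|\bb\|<r)\asymp r^d$, so \eqref{eq:osgood} fails. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic}--\ref{as:init} hold, and let $\gamma=\frac d{2(1-p)}$. The laws of $f^m$ are tight. If $f$ is a limit in law of a subsequence, then almost surely $f$ is a mean-field solution and
\begin{equation}\label{eq:main}
c\Big(\frac t{\log(1/t)}\Big)^\gamma\le\sup_{r\le t}\|f_r-Sf_r\|\le C\Big(\frac t{\log(1/t)}\Big)^\gamma
\end{equation}
for all sufficiently small $t>0$, with deterministic $c,C>0$. Consequently, for every $T>0$ there are at least three distinct mean-field solutions on $[0,T]$, and
\[
\liminf_{m\to\infty}\int_0^T\bE\|f^m_t-\bE f^m_t\|^2\,dt>0 ,
\]
where the expectations are over the initialization.
\end{theorem}

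We first derive a delay equation for the finite network, and then show that its solutions grow.

\subsection{The effective delay equation}
Since $\sigma$ is odd, replacing a neuron $(a,\bb)$ by $(-a,-\bb)$ does not change the output at any time. We may therefore assume $a\ge0$ initially. Fix a symmetric solution $\bar f$. We have $\bar f_0=0$. Since $d\ge3$, $\bE\Lambda^{5/4}<\infty$, and \eqref{eq:incr} gives $\|\bar f_t\|\le Ct$.

For a continuous path $D$ in $\cH$, let $(a_k^D,u_k^D)$ solve \eqref{eq:char} with $f=\bar f+D$, starting from the $k$-th initial neuron. The actual deviation $D=f^m-\bar f$ satisfies $D=N+\cR[D]$, where
\[
N=\frac1m\sum_ka_k^0\phi(u_k^0)-\bar f,\qquad \cR[D]=\frac1m\sum_k\big(a_k^D\phi(u_k^D)-a_k^0\phi(u_k^0)\big).
\]
Here the superscript $0$ refers to the path $D=0$. Write $[x]^p=\sgn(x)|x|^p$, and define
\[
\psi=\phi(X_+)-\phi(X_-),\qquad \Psi(v,\tau)=e^{-\int_0^\tau H(\Phi_rv)dr}\,\partial\phi(\Phi_\tau v),\qquad M(\hat v)=\int_\bR\Psi(\hat v,\tau)\,d\tau,
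\]
\[
I(h)=c_*\int_{\Gamma_0}[\ip h{M(\hat v)}]^p\,J_0(\hat v)\,d\hat v,\qquad h\in\cH .
\]
The constant $c_*>0$ is fixed in the proof below. By Lemma~\ref{lem:flow}(i), $\|\Psi(v,\tau)\|\le Ce^{-\beta|\tau|}$ for $v\in\Gamma$ and $|\tau|\le s_Z$. So $M$ is well defined and continuous on $\Gamma_0$. By \eqref{eq:positive},
\begin{equation}\label{eq:Mpos}
\ip\psi{M(\hat v)}\ge c\qquad\text{on }\Gamma_0 .
\end{equation}

Let $B\ge1$ and $\eps=Bm^{-1/2}$. Let $\cE(t)=K(t/\log(1/t))^\gamma$ for a large constant $K$, and define $t_m\to0$ by $\cE(t_m)=\eps$. Given a small $t_0$, a \emph{scale} is a number $t=2^jt_m\le t_0$ with $j\ge0$. At scale $t$ we use \eqref{eq:param} with $\eta=2\cE(t)$. Then
\begin{equation}\label{eq:balance}
\eta^p(t/\ell)^{d/2}=(2K)^{p-1}\eta,\qquad t^{d/2+1/20}=o(\eta).
\end{equation}
The second relation holds because $p<1/(12d)$ gives $\gamma<d/2+1/20$. Here and below, $o(\eta)$ denotes a quantity bounded by $\omega(t)\eta$, where $\omega$ is deterministic, independent of $m$ and $B$, and tends to zero with $t$.

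\begin{proposition}\label{prop:eff}
There is $K$, independent of $B$, with the following property. For all small $t_0$ there are events $\cG_m$ with $\liminf_m\Pr(\cG_m)\ge1-CB^{-2}-Ct_0^{1/4}$. On $\cG_m$ we have $\|N_0\|\le\eps$, and at every scale $t$ and for all $r\le t$, the deviation $D=f^m-\bar f$ satisfies $\|D_r\|\le\eta$ and
\begin{equation}\label{eq:eff}
D_r=N_0-\psi\,\ell^{-d/2}\int_0^rI(D_{q/2})\,q^{d/2-1}\,dq+o(\eta).
\end{equation}
\end{proposition}

\begin{proof}
In this proof the constants $c,C$ do not depend on $K$, and $a$ denotes the initial outer weight.

\emph{Step 1: the event $\cG_m$.} We first require $\|N_0\|\le\eps$ and $\frac1m\sum_k(1+\Lambda_k)(1+a_k)^2\le C$. These fail with probability at most $CB^{-2}+o(1)$ as $m\to\infty$.

By \eqref{eq:incr}, $m\,\bE\|N_r-N_{r'}\|^2\le C|r-r'|^{5/4}$. Dyadic chaining gives $m\,\bE\sup_{r\le t}\|N_r-N_0\|^2\le Ct^{5/4}$. We require $\sup_{r\le t}\|N_r-N_0\|\le\eps t^{1/4}$ at every scale. At scale $t$ this fails with probability at most $Ct^{3/4}$.

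Call a neuron \emph{slow} if $\Lambda t\max(a,\sqrt t)\le1$. At each scale, Steps 2--5 use at most $e^{CL}\le t^{-1/4}$ deterministic functions of the initial neuron. Each is bounded by $C(1+a)$ and vanishes on slow neurons, so its second moment is at most $Ct^{d/2}$. We require each empirical mean to be within $\eta\sqrt t$ of its expectation. Since $m\eta^2\ge1$, Chebyshev's inequality bounds the probability of a failure at scale $t$ by $Ct^{-1/4}t^{d/2-1}\le Ct^{1/4}$.

Summing over scales gives the stated probability. On $\cG_m$, all these empirical means can be replaced by expectations at a total cost $o(\eta)$.

\emph{Step 2: negligible neurons.} In Steps 2--4, $D$ is any continuous path with $\|D\|\le\eta$ on $[0,t]$. It may depend on the sample.

By Gronwall's inequality, the summand of a slow neuron in $\cR[D]$ is at most $C\eta t(1+\Lambda)(1+a)^2$. These neurons contribute $O(\eta t)$. The neurons that are not slow and have $a<\sqrt t$ have probability at most $Ct^{3d/4}$ and summands $O(\sqrt t)$. They contribute $o(\eta)$.

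The remaining neurons are \emph{fast}: they have $a\ge\sqrt t$ and $\lambda:=a\Lambda>1/t$. Their summand is $a(\phi(u^D)-\phi(u^0))+O(t)$, and the $O(t)$ terms contribute $o(\eta)$. Define the \emph{weight} of a set of fast neurons as the integral of $a$ over it with respect to $\rho_0$. By polar coordinates and dominated convergence, the weight has density
\begin{equation}\label{eq:density}
(c_0+o(1))\,\lambda^{-d/2-1}\,d\lambda\,du,\qquad c_0>0,
\end{equation}
uniformly in $\lambda>1/t$ and $u\in\bS$.

In the time $\tau=\lambda r$, a fast neuron solves $u'=(a_r^D/a)\nabla\ip{y-\bar f_r-D_r}{\phi(u)}$. Here $a_r^D/a=1+O(\sqrt t)$, and $\ip{\bar f_r}\phi$ is $S$-invariant and $O(t)$ in $C^2$. So the neuron follows a $\delta$-orbit of the form required in Lemma~\ref{lem:pert}, with
\[
\zeta=-(a_r^D/a)\ip{D_r}{\partial\phi(u)} .
\]
After $\tau=\lambda t$ we continue it by the flow $\Phi$. The same holds for $u^0$, with $\zeta=0$. Thus \eqref{eq:pert} also bounds $|u^D-u^0|$ when the initial direction is regular.

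The \emph{core} consists of the fast neurons with a sensitive initial direction and $\frac32s_*\le\lambda t\le\ell^2$. By \eqref{eq:vol}, \eqref{eq:pert} and \eqref{eq:density}, the other fast neurons contribute at most a constant times the following amounts.
\begin{itemize}
\item Directions that are not regular: $t^{d/2}(\delta^{1/8}+\eta^{2p})$.
\item The term $\delta^{1/4}$ in \eqref{eq:pert}: $t^{d/2}\delta^{1/4}$. The remaining items concern the second term.
\item $\lambda t\le s_*/2$, or a sensitive direction and $\lambda t<\frac32s_*$: $t^{d/2}\eta^{1/2}e^{2\beta L}$.
\item $\lambda t>s_*/2$ and a direction that is not sensitive: $(t/\ell)^{d/2}\big(\eta^p(\ell^{p-1}+e^{-\nu L/2}+\ell^pe^{-cL})+\eta\ell\big)$. The first term comes from $Z>\eta\ell$, where the distance is at most $C\eta/Z$. The second comes from $Z<\eta e^{-\beta L/2}$, and the others from $|s-s_Z|>L$.
\item A sensitive direction and $\lambda t>\ell^2$: $(t/\ell^2)^{d/2}(\eta\ell)^p$.
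\end{itemize}
Each amount is $o(\eta)$ by \eqref{eq:balance}.

\emph{Step 3: few core neurons are undecided.} For a core neuron put
\begin{equation}\label{eq:xi}
\xi=w(v)-\int_{-L}^L\ip{D_{(s+\tau)/\lambda}}{\Psi(v,\tau)}\,d\tau .
\end{equation}
By \eqref{eq:pert}, this number has the form required in Lemma~\ref{lem:pert}. Call the neuron \emph{undecided} if $|\xi|<\eta e^{-\beta L/2}$.

Divide the range of $(\hat v,s,\lambda t)$ into $e^{O(L)}$ cells of diameter at most $e^{-C_1L}$. Divide the range of $w(v)$ into grid intervals of length $\eta e^{-\beta L/2}$. The integral in \eqref{eq:xi} pairs $D$ with the kernel
\[
r\mapsto\lambda\,\Psi(v,\lambda r-s)\,1_{\{|\lambda r-s|\le L\}} .
\]
The function $\Psi$ is $e^{CL}$-Lipschitz for $|\tau|\le L$. So for large $C_1$, the kernels of two core neurons in one cell differ by at most $e^{-\beta L}$ in $L^1(dr)$. Whatever $D$ is, the undecided neurons of a cell therefore have $w(v)$ in at most five grid intervals.

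The weight density in the variables $(\hat v,w,s,\lambda)$ is at most $C|w|^{p-1}\lambda^{-d/2-1}$. We apply Step 1 to all products of a cell and a grid interval, and sum over the cells. The undecided neurons contribute at most
\[
CL\,(\eta e^{-\beta L/2})^p(t/\ell)^{d/2}+o(\eta)=o(\eta).
\]

\emph{Step 4: the response to $D$.} For a core neuron put $T=s/\lambda\le t$ and $\chi=1_{\{\xi>0\}}-1_{\{w(v)>0\}}$. By Lemma~\ref{lem:pert}, a core neuron that is not undecided satisfies
\[
\phi(u^D_r)-\phi(u^0_r)=\chi\,\psi\,1_{\{2T\le r\}}+O(e^{-cL})\qquad\text{unless }|r-2T|<4L/\lambda ,
\]
and $4L/\lambda\le Ct/L$. On the core, $s=(\gamma/\beta+o(1))\ell$. By \eqref{eq:density} and Lemma~\ref{lem:flow}(iii), the weight density of the core in the variables $(\hat v,w,T)$ is therefore at most $C|w|^{p-1}\ell^{-d/2}T^{d/2-1}$. For $t/L\le T\le t/2$ and $\eta e^{-\beta L/2}\le|w|\le\eta\ell$, it equals
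\begin{equation}\label{eq:coredensity}
(c_1+o(1))\,J_0(\hat v)\,|w|^{p-1}\ell^{-d/2}T^{d/2-1},\qquad c_1>0 .
\end{equation}
We apply Step 1 to the products of a cell of diameter $e^{-C_1L}$ in $\hat v$, a grid interval in $w$, and an interval from a grid of mesh $t/\ell$ in $T$. The core has weight $O(\eta\ell^p)$. For each $r$, its part with $|r-2T|\le Ct/L$ has weight $O(\eta\ell^p/L)=o(\eta)$. Hence, uniformly in $r\le t$,
\begin{equation}\label{eq:response}
\cR[D]_r=F(r)\psi+o(\eta),\qquad F(r)=\frac1m\sum_{k\in\text{core}}a_k\chi_k1_{\{2T_k\le r\}} .
\end{equation}
By \eqref{eq:xi}, $\chi\ne0$ implies $Z\le C\eta$. So \eqref{eq:balance} gives
\begin{equation}\label{eq:lip}
|F(r)-F(r')|\le CK^{p-1}\eta\,|r-r'|/t+o(\eta).
\end{equation}

\emph{Step 5: closing the equation.} Now let $D=f^m-\bar f$. Suppose $\|D\|$ first reaches $\eta$ at a time $t'\le t$. Applying \eqref{eq:response} and \eqref{eq:lip} to the path stopped at $t'$ gives $\eta\le\eps+CK^{p-1}\eta+o(\eta)$. We have $\eps\le\eta/2$. Fix $K$ with $CK^{p-1}\le1/4$; the inequality is then impossible for small $t_0$. Thus $\|D\|\le\eta$ on $[0,t]$, and
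\[
\|D_r-D_{r'}\|\le C\eta|r-r'|/t+o(\eta).
\]
Inserting this in \eqref{eq:xi} gives $\xi=w(v)-\ip{D_T}{M(\hat v)}+o(\eta)$.

The threshold $x=\ip{D_T}{M(\hat v)}$ varies by $o(\eta)$ on each cell in $(\hat v,T)$. Unless $w(v)$ is within $o(\eta)$ of $x$, we have $\chi=-\sgn x$ when $w(v)$ lies between $0$ and $x$, and $\chi=0$ otherwise. The neurons with $T<t/L$ contribute $o(\eta)$. Integrating \eqref{eq:coredensity} over the others gives
\[
F(r)=-\frac{c_1}p\,\ell^{-d/2}\int_0^{r/2}\!\!\int_{\Gamma_0}[\ip{D_T}{M(\hat v)}]^pJ_0(\hat v)\,d\hat v\;T^{d/2-1}dT+o(\eta).
\]
This is \eqref{eq:eff} with $c_*=2^{-d/2}c_1/p$.
\end{proof}

\subsection{Growth of the asymmetry}
From now on $K$ is fixed. On the time scale $t_m$, equation \eqref{eq:eff} becomes an exact scalar equation, which we study first.

\begin{lemma}\label{lem:delay}
There is $\kappa_1>0$ with the following property. Let $\|h\|\le1$ and $I(h)\ne0$, and let
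\begin{equation}\label{eq:delay}
F'(r)=-K^{p-1}r^{d/2-1}I\big(h+F(r/2)\psi\big),\qquad F(0)=0 .
\end{equation}
Then there are arbitrarily large $R$ such that $|F|\ge\kappa_1R^\gamma$ on $[R/2,R]$.
\end{lemma}

\begin{proof}
By \eqref{eq:Mpos}, the function $x\mapsto I(h+x\psi)$ is strictly increasing and has a zero $x_*$ with $0<|x_*|\le C$. Put $Y=F-x_*$ and $g(x)=K^{p-1}I(h+(x_*+x)\psi)$. Then, with constants independent of $h$,
\[
Y'(r)=-r^{d/2-1}g(Y(r/2)),\qquad c\min(|x|,|x|^p)\le|g(x)|\le C|x|^p .
\]
Call $R$ a \emph{plateau of height} $\theta>0$ if $|g(Y)|\ge\theta$ on $[R/2,R]$. It suffices to find arbitrarily large plateaus $R$ of height $\kappa_0R^{p\gamma}$, for a fixed $\kappa_0>0$.

We have $Y(0)\ne0$. If $r_0$ is a zero of $Y$ and there is none in $[r_0/2,r_0)$, then $Y$ is strictly monotone on $[r_0,2r_0]$. By induction, consecutive zeros have ratio greater than $2$. So there are arbitrarily large plateaus of some positive height.

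Take a large plateau $R$ of height $\theta<\kappa_0R^{p\gamma}$, say with $Y>0$ on it. Let $A=2\cdot16^{p\gamma}$ and $b=\max|g^{-1}(\pm A\theta)|$. Since $\gamma(1-p)=d/2$,
\[
b\le C\max(\theta,\theta^{1/p})\le\vartheta\,\theta R^{d/2},
\]
where $\vartheta$ is as small as we wish if $\kappa_0$ is small and $R$ is large.

Suppose first that $g(Y)\ge\theta$ on $[R,4R]$. Then $Y$ decreases there, and
\[
Y(2R)\ge Y(2R)-Y(4R)\ge cR^{d/2}g(Y(2R)).
\]
For large $R$ this forces $Y(2R)\ge cR^\gamma$. So $2R$ is a plateau of the required height, if $\kappa_0$ is small.

Otherwise, let $r_*\le4R$ be the first time $r\ge R$ with $g(Y(r))=\theta$. On $[r_*,2r_*]$ we have $Y'\le-c\theta R^{d/2-1}$. Hence $g(Y)$ reaches $-A\theta$ at a time $r'\le r_*+C\vartheta R\le2r_*$, and $Y(2r_*)\le b-c\theta R^{d/2}$. On $[2r_*,2r']$ we have $g(Y(r/2))\ge-A\theta$, so $Y$ increases by at most $C\vartheta\theta R^{d/2}$. For small $\vartheta$ it stays below $-b$ on this interval. Thus $2r'\in[2R,16R]$ is a plateau of height $A\theta$. The ratio of the height to $R^{p\gamma}$ has at least doubled, so finitely many repetitions finish the proof.
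\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Tightness, and the fact that limits are solutions, follow from Proposition~\ref{prop:compact}. Put $z=\ip D\psi/\|\psi\|^2$. Since $S\bar f=\bar f$ and $S\psi=-\psi$,
\begin{equation}\label{eq:odd}
2\|\psi\|\,|z(r)|\le\|f_r^m-Sf_r^m\|\le2\|D_r\| .
\end{equation}

\emph{Step 1: an established asymmetry persists.} We claim that there are $\kappa\le\kappa_1/2$ and $R_1$ such that the following holds on $\cG_m$, for small $t_0$. If $|z|>\kappa\cE$ on $[r_0/2,r_0]$ for some $r_0\ge R_1t_m$, then every interval $[r/2,r]$ with $r_0\le r\le t_0/8$ contains a point where $|z|\ge\kappa\cE$.

At a scale $t\ge R_1t_m$ we have $\eps\le R_1^{-\gamma}\eta$, and \eqref{eq:eff} gives $\|D-z\psi\|\le\eps+o(\eta)$. The function $I$ is $p$-H\"older. Given $\kappa$, we can therefore choose $R_1$ large and $t_0$ small so that
\begin{equation}\label{eq:scalar}
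\Big|z(r')-z(r)+I(\psi)\,\ell^{-d/2}\int_r^{r'}[z(q/2)]^p\,q^{d/2-1}dq\Big|\le\kappa\eta,\qquad r\le r'\le t .
\end{equation}
Here $I(\psi)>0$ by \eqref{eq:Mpos}.

Call $r_*\in[r_0,t_0/8]$ a \emph{turning time} if $|z|\ge\kappa\cE$ on $[r_*/2,r_*]$, with equality at $r_*$. Say $z(r_*)>0$, and use the scale $t\in[4r_*,8r_*)$. On $[r_*/2,t]$ we have $c\eta\le\cE\le\eta$. By \eqref{eq:scalar}, \eqref{eq:balance} and $|z|\le C\eta$,
\begin{align*}
z(r)&\le\eta\big(2\kappa-c\kappa^p(r-r_*)/r_*\big)&&\text{for }r_*\le r\le2r_*,\\
z(r)&\le\eta\big(3\kappa-c\kappa^p+C\sqrt\kappa\big)&&\text{for }2r_*\le r\le2(1+\sqrt\kappa)r_*,
\end{align*}
with $c,C$ independent of $\kappa$. Since $p<1/2$, a small $\kappa$ gives $z<-\kappa\cE$ on the whole interval $[(1+\sqrt\kappa)r_*,\,2(1+\sqrt\kappa)r_*]$. The next time at which $|z|=\kappa\cE$, if it occurs by $t_0/8$, is thus again a turning time. So is the first such time after $r_0$. Hence $|z|\ge\kappa\cE$ on $[r_0/2,t_0/8]$ outside the disjoint intervals $[r_*,(1+\sqrt\kappa)r_*]$. This proves the claim.

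\emph{Step 2: the initial noise is not degenerate.} By the central limit theorem in $\cH$, $\sqrt mN_0$ converges in law to a centered Gaussian $\Xi$ with covariance $\mathcal C=\bE[a^2\phi\otimes\phi]$. The initial direction has full support, so $\ker\mathcal C$ is orthogonal to every $\phi(u)$. Hence $\psi$ lies in the closure of the range of $\mathcal C$. By \eqref{eq:Mpos}, some $h_0=\mathcal Ch_1$ satisfies $\ip{h_0}M>0$ on $\Gamma_0$.

Write $\Xi=\Xi'+xh_0$ with $x=\ip\Xi{h_1}/\ip{h_0}{h_1}$. Then $x$ is a nondegenerate Gaussian independent of $\Xi'$, and $I(\Xi'+xh_0)$ is strictly increasing in $x$. So $I(\Xi)\ne0$ almost surely.

\emph{Step 3: the noise establishes an asymmetry.} Fix $\alpha>0$, and take $B$ large and $t_0$ small. By Step 2, inner regularity and the portmanteau theorem, there are a compact set $\mathcal K\subset\{h:\|h\|\le1,\ I(h)\ne0\}$ and numbers $\delta_m\to0$ such that
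\[
\cG_m'=\cG_m\cap\{\operatorname{dist}(N_0/\eps,\mathcal K)<\delta_m\}
\]
has probability at least $1-\alpha$ for large $m$.

Fix $t_1\in(0,t_0/8)$. We claim that for large $m$, on all of $\cG_m'$, the hypothesis of Step 1 holds with some $r_0\le t_1$. If not, there is a sequence of counterexamples with $m\to\infty$ and $N_0/\eps\to h\in\mathcal K$. Apply \eqref{eq:eff} at the scales $2^jt_m$, for each fixed $j$. By Arzel\`a--Ascoli, a subsequence of the paths $r\mapsto D_{rt_m}/\eps$ converges locally uniformly to $h+F(r)\psi$. The function $F$ solves \eqref{eq:delay}, because $I$ is $p$-homogeneous and
\[
\eps^{p-1}\big(t_m/\log(1/t_m)\big)^{d/2}=K^{p-1}.
\]
Also $\cE(rt_m)/\eps\to r^\gamma$. Take a sufficiently large $R\ge R_1$ from Lemma~\ref{lem:delay}. Along the subsequence, eventually $|z|>\kappa\cE$ on $[Rt_m/2,Rt_m]$. Since $Rt_m\to0$, this is a contradiction.

\emph{Step 4: conclusion.} By Steps 1 and 3, Proposition~\ref{prop:eff} and \eqref{eq:odd}, for large $m$ the path $f^m$ satisfies \eqref{eq:main} for all $t\in[t_1,t_0/8]$ with probability at least $1-\alpha$. The constants do not depend on $\alpha$ or $t_1$. This condition defines a closed set of paths, so it holds for $f$ with probability at least $1-\alpha$. Letting $t_1\to0$ and then $\alpha\to0$ proves \eqref{eq:main}.

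For a typical realization, $f$, $Sf$ and $\bar f$ are three solutions that differ on every $[0,T]$. Finally, $\bE f_t^m$ is symmetric, so $\|f_t^m-Sf_t^m\|\le2\|f_t^m-\bE f_t^m\|$. If the integrated variance tended to zero along a subsequence, some limit $f$ would be symmetric on $[0,T]$. This contradicts \eqref{eq:main}.
\end{proof}

\section{Discussion}

\subsection{Width and step size}\label{sec:step}
In the setting of Theorem~\ref{thm:main}, consider gradient descent with a fixed step size. The gradient is orthogonal to $\bb$, so $\|\bb\|$ never decreases. After $n$ steps, a neuron is therefore a continuous function of its initial value and of the previous outputs, and its outer weight is bounded by $|a|+C$. By induction on $n$ and the law of large numbers, the $n$-th output converges almost surely to a deterministic limit as $m\to\infty$. This limit is symmetric.

So if the width tends to infinity first and the step size tends to zero afterwards, every limit is symmetric. In the opposite order, gradient descent first converges to $f^m$, and every limit is almost surely asymmetric. The two limits do not commute.

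\subsection{The role of the norms}
The initial norms do not affect the function that a BN network represents. They do decide whether its training has a deterministic limit. Take the problem of Proposition~\ref{prop:example}, with bounded outer weights and Gaussian $\bb_k$. The limit is random. If each $\bb_k$ is first rescaled to unit length, the initial function is unchanged, and the limit is deterministic by Theorem~\ref{thm:sharp}(a).

\subsection{Scope}
Theorem~\ref{thm:main} concerns the exactly scale-invariant model of~\cite{maying}. Adding a fixed constant to the variance in the normalization, as implementations do, removes the singularity at $\bb=0$. The class of problems is open among reflection-symmetric ones, and we make no claim for data without symmetry. The asymmetry in \eqref{eq:main} is independent of the width, but it is small when $t$ is small or $d$ is large. We do not determine its size at long times, nor whether the laws of $f^m$ converge without passing to a subsequence.

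\section{Related work}
The mean-field limit of two-layer networks was established in~\cite{mei,chizat,sirignano}. For smooth features, Petit, Poon and Peyr\'e~\cite{petit} prove uniqueness and stability for every sub-Gaussian initialization. Glasgow and Bruna~\cite{glasgow} obtain finite-width bounds that are uniform in time when the loss decays fast enough, including for neurons constrained to a sphere. These results need regularity on the whole parameter space, which BN features lack at $\bb=0$. The mean-field dynamics of unnormalized networks is known to inherit the symmetries of the data~\cite{hajjar,maass}. Theorem~\ref{thm:main} shows that limits of BN networks need not.

For BN, the closest work is~\cite{maying}, from which we take the model and the view of the norms as a collection of learning rates. The dependence of the effective learning rate on the norm is analyzed in~\cite{arora}. We know of no earlier result on the failure of uniqueness or of the law of large numbers for this model.

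The idea that errors can pass through ever faster scales and become macroscopic in finite time is due to Lorenz~\cite{lorenz}. It is studied as spontaneous stochasticity in fluid models and in non-Lipschitz differential equations~\cite{eyink,drivas}. Several of our tools are also classical. The splitting $D=N+\cR[D]$ is the usual coupling for propagation of chaos~\cite{sznitman}. The exponent $p$ comes from the power law for passage near a hyperbolic saddle. Condition \eqref{eq:osgood} is of Osgood type, in the spirit of Yudovich's theorem for unbounded vorticity~\cite{yudovich}. The separation of zeros in Lemma~\ref{lem:delay} is the slow oscillation property of delay equations with negative feedback~\cite{mallet}.

\section{Conclusion}
Batch normalization gives each neuron its own speed, and the usual initializations make these speeds unbounded. We found the sharp tail condition under which this does not affect the mean-field limit. Gaussian and uniform initializations violate it. For them, a smooth and symmetric learning problem can have infinite-width limits that are random and asymmetric on every initial time interval. For such problems, the mean-field equation alone does not determine how a wide BN network trains.

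\end{document}
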